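\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal B}
\newcommand{\ee}{\mathbf e}

\title[A direct proof of null controllability]{A Direct Proof of Null Controllability for Size-Age Dependent Population Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a linear population model structured by age, size and position, with a control localized in all three variables. A theorem of Simpor\'e gives its null controllability when there is a minimal age of fertility and an explicit geometric condition makes every newborn reach the controlled ages and sizes, or the maximal size, before that age. We give a short direct proof under the same hypotheses. A null control of the heat equation is applied along the characteristics, first to the initial population and then to its offspring. No further generation is born. The adjoint system is not used, and the bound on the control time is never larger, and sometimes smaller, than the known one. Under the same conditions, the construction also treats newborns who inherit the size of their parent, for any diffusion that is null controllable in every positive time.
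\end{abstract}

\maketitle

\begin{center}
Keywords: population dynamics, null controllability, method of characteristics.\smallbreak
AMS subject classifications: 93B05, 92D25, 35Q93.
\end{center}

\section*{Introduction}

In the population models described by Webb \cite{Webb}, individuals age, grow, diffuse in space and reproduce. The null controllability problem asks whether the whole population can be brought to zero by acting on a part of the habitat, and only on a range of ages and sizes. Simpor\'e \cite{S} gave a sufficient condition on this range, with a bound on the control time. His proof establishes an observability inequality for the adjoint system, region by region.

Here we write the control down instead. The first part of the paper proves the main theorem of \cite{S}, in which the size of a newborn is random. The second part applies the same control when size is inherited, assuming that the diffusion, which may be degenerate, is null controllable in every time. The third part is an appendix on the standard representation of solutions.

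\section{The size-age model with probabilistic birth}

\subsection{Model, assumptions and notation}

The density $y(x,a,s,t)$ of individuals at position $x\in\Omega$, of age $a\in(0,A)$ and size $s\in(0,S)$, satisfies
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t y+\partial_a y+\partial_s(g(s)y)-Ly+(\mu_1(a)+\mu_2(s))y=mu,\\
&\partial_\nu y=0\quad\text{for }x\in\partial\Omega,\\
&y(x,0,s,t)=\int_0^A\!\!\int_0^S\beta(a,\hat s,s)\,y(x,a,\hat s,t)\,d\hat s\,da,\\
&y(x,a,0,t)=0,\qquad y(x,a,s,0)=y_0(x,a,s).
\end{aligned}
\right.
\end{equation}
The set $\Omega\subset\mathbb R^n$ is bounded, open and connected, with $C^2$ boundary. The operator $L=\sum_{i,j}\partial_{x_i}(\sigma_{ij}\partial_{x_j})$ is uniformly elliptic, with $\sigma_{ij}=\sigma_{ji}\in C^2(\overline\Omega)$, and $\partial_\nu$ is its conormal derivative.\footnote{In \cite{S} the conditions on $\Omega$ are left implicit and the Neumann condition is written with the normal derivative. We use the setting of the parabolic theorem \cite{FI} on which that paper relies. The conormal condition is the one that makes $L$ self-adjoint, as the adjoint system of \cite{S} requires.} The function $m$ is the indicator of
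\[
Q_1=\omega\times(a_1,a_2)\times(s_1,s_2),
\]
where $\omega\subset\Omega$ is open and nonempty, $0\le a_1<a_2\le A$ and $0\le s_1<s_2\le S$. The demographic assumptions are those of \cite{S}:
\begin{itemize}
\item[(H1)] $\mu_1\ge0$, $\mu_1\in L^1_{\rm loc}([0,A))$ and $\int_0^A\mu_1=+\infty$;
\item[(H2)] $\mu_2\ge0$, $\mu_2\in L^1_{\rm loc}([0,S))$ and $\int_0^S\mu_2=+\infty$;
\item[(H3)] $g\ge0$ is Lipschitz on $[0,S]$ and $\int_0^S ds/g(s)<+\infty$;
\item[(H4)] $\beta\ge0$ is continuous on $[0,A]\times[0,S]^2$;
\item[(H5)] there is $\hat a\in(0,A)$ such that $\beta(a,\cdot,\cdot)=0$ for $a<\hat a$.
\end{itemize}
We put $H=L^2(\Omega)$, $D=(0,A)\times(0,S)$ and $K=L^2(D;H)$, and usually omit the variable $x$. With $G(s)=\int_0^s dr/g(r)$, we set
\[
S_1^*=G(s_1),\qquad S_2^*=G(S)-G(s_2),
\]
\[
T_0=\max\{S_1^*,S_2^*\},\qquad T_1=\max\{a_1+S_2^*,\,S_1^*\},\qquad T_2=\max\{A-a_2+S_1^*,\,S_2^*\}.
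\]

\subsection{Main result and comments}

\subsubsection{Main result}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H5)} and
\begin{equation}\label{geo}
T_1<\min\{a_2,\hat a\}.
\end{equation}
Let $T>T_1+T_2$. For every $y_0\in K$ there is a control $u\in L^2(Q_1\times(0,T))$, depending linearly and continuously on $y_0$, for which the solution of \eqref{sys} satisfies $y(T)=0$. In particular, this holds for every $T>A-a_2+T_1+T_0$.
\end{theorem}

Condition \eqref{geo} is equivalent to the three conditions
\[
a_1<\hat a,\qquad S_2^*<\min\{a_2-a_1,\hat a-a_1\},\qquad S_1^*<\min\{a_2,\hat a\}
\]
of \cite[Theorem I.1]{S}. That theorem is therefore the last assertion above, which follows from $T_2\le A-a_2+T_0$. If $S_2^*>S_1^*$, our bound on the time is smaller by $\min\{A-a_2,S_2^*-S_1^*\}$; otherwise the two bounds agree. We do not claim that $T_1+T_2$ is the minimal time. We do not treat the variant $g(S)=0$ also stated in \cite{S}, which lies outside (H3).

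\subsubsection{Interpretation and related works}

Suppose that every individual were removed on reaching the rectangle $(a_1,a_2)\times(s_1,s_2)$. A newborn would live for a time at most $T_1<\hat a$, and would have no offspring. The initial population would stop reproducing by the time $T_2$. Nobody would be left after $T_1+T_2$. This picture is due to Simpor\'e, who gives it, with $A-a_2+T_0$ in place of $T_2$, as a heuristic explanation of his result \cite[Section I.3]{S}. Our proof makes it rigorous for a control that acts only in $\omega$.

For age-structured models with diffusion, controllability results go back to Ainseba and Ani\c ta \cite{AA}; see also Hegoburu and Tucsnak \cite{HT}. Maity, Tucsnak and Zuazua \cite{MTZ1,MTZ2} allowed controls localized in age, by using parabolic observability along the characteristics of the adjoint system. Parabolic estimates along characteristics had been used for a Crocco-type equation by Martinez, Raymond and Vancostenoble \cite{MRV}. Models with both age and size were studied through Carleman estimates by Fragnelli and Yamamoto \cite{FY}, and through the method of \cite{MTZ1,MTZ2} in \cite{SB,SEB,S}.

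Direct constructions of controls also have precedents. Hegoburu, Magal and Tucsnak \cite{HMT} use one for the Lotka--McKendrick equation without diffusion or size. Bargo and Simpor\'e \cite{BS} construct null controls along characteristics in their study of birth control.

\subsubsection{The novelties of the paper}

The proof in \cite{S} estimates the trace of the adjoint state at age zero, proves an observability theorem for an auxiliary size-structured system, and applies two propositions of \cite{MTZ2}. It then splits the adjoint state in two and estimates each part on several regions of $D$. None of these steps is needed below. The only controllability result we use is the classical one for the heat equation, which \cite{S} uses as well.

The simplification comes from the order of the argument. We control the newborns first in the logical sense: whatever their density, the control removes them before the age $\hat a$. The birth law is then no longer an equation to be solved or estimated, because the births are an explicit function of the initial population.

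\subsubsection{Outline}

Section \ref{sec:cohorts} writes \eqref{sys} as a family of heat equations, one on each characteristic. Section \ref{sec:proof} controls them, bounds their lifetimes, and adds the two generations.

\subsection{The population semigroup along cohorts}\label{sec:cohorts}

We first reduce to $g=1$. If $g(s_0)=0$, then $g(s)\le C|s-s_0|$ and $1/g$ is not integrable. So (H3) implies $\min g>0$. Take $G(s)$ as the new size, $gy$ as the new state and $gu$ as the new control. These changes are isomorphisms of the $L^2$ spaces. They turn \eqref{sys} into a system of the same form, with growth rate $1$ and fertility $g(s)\beta(a,\hat s,s)$, and they preserve (H1)--(H5), $S_1^*$ and $S_2^*$. From now on,
\[
g=1,\qquad S_1^*=s_1,\qquad S_2^*=S-s_2.
\]

The integral in the birth law defines a bounded operator $\B:K\to L^2(0,S;H)$. By (H5),
\begin{equation}\label{young}
\B z=0\quad\text{whenever }z\in K\text{ vanishes at all ages }a>\hat a.
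\end{equation}
Let $e^{\lambda L}$ be the Neumann heat semigroup on $H$, and let $M=\sup_{0\le\lambda\le A}\|e^{\lambda L}\|$.

Denote by $\Gamma_0,\Gamma_1,\Gamma_2$ the faces $\{t=0\}$, $\{a=0\}$, $\{s=0\}$ of $D\times(0,\infty)$, by $\Gamma$ their union, and put $\ee=(1,1,1)$. The \emph{cohort} issued from $\gamma=(a,s,t)\in\Gamma$ is the segment
\[
\gamma+\lambda\ee,\qquad 0<\lambda<\min\{A-a,S-s\}.
\]
Up to null sets, $(\gamma,\lambda)\mapsto\gamma+\lambda\ee$ is a measure-preserving bijection onto $D\times(0,\infty)$. The survival factor of the cohort is
\[
\pi_\gamma(\lambda)=\exp\Big(-\int_a^{a+\lambda}\mu_1-\int_s^{s+\lambda}\mu_2\Big)\in(0,1].
\]
Along a cohort, $y/\pi_\gamma$ solves a heat equation with source $mu/\pi_\gamma$. Thus the integrated form of \eqref{sys} is
\begin{equation}\label{char}
y(\gamma+\lambda\ee)=\pi_\gamma(\lambda)\Big[e^{\lambda L}\varphi(\gamma)+\int_0^\lambda e^{(\lambda-r)L}\,\frac{(mu)(\gamma+r\ee)}{\pi_\gamma(r)}\,dr\Big],
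\end{equation}
with the entry values
\begin{equation}\label{entry}
\varphi=y_0\ \text{ on }\Gamma_0,\qquad \varphi=\B y\ \text{ on }\Gamma_1,\qquad \varphi=0\ \text{ on }\Gamma_2.
\end{equation}

\begin{proposition}\label{wp}
For $y_0\in K$ and $u\in L^2(0,\infty;K)$, exactly one $y\in L^2_{\rm loc}([0,\infty);K)$ satisfies \eqref{char}--\eqref{entry} almost everywhere. It belongs to $C([0,\infty);K)$ and is the semigroup solution of \eqref{sys}.
\end{proposition}

This is the usual description of the solution by characteristics \cite{Webb}. It is checked in the appendix.

\subsection{Proof of Theorem \ref{main}}\label{sec:proof}

\subsubsection{Results needed for the proof}

We recall the null controllability of the heat equation.

\begin{proposition}[Fursikov and Imanuvilov {\cite[Chapter I]{FI}}]\label{heat}
For every $\eps>0$ and every $h\in H$ there is $v\in L^2(0,\eps;H)$ such that
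\begin{equation}\label{NC}
e^{\eps L}h+\int_0^\eps e^{(\eps-r)L}\mathbf 1_\omega v(r)\,dr=0.
\end{equation}
\end{proposition}

Using \eqref{geo}, fix $\eps>0$ so small that
\begin{equation}\label{eps}
T_1+\eps<\min\{a_2,\hat a\},\qquad s_1+\eps<s_2.
\end{equation}
Let $Nh$ be the solution $v$ of \eqref{NC} of least norm. It vanishes outside $\omega$. The map $N:H\to L^2(0,\eps;H)$ is linear and has closed graph, so it is bounded.

The cohort issued from $\gamma=(a,s,t)$ needs the time
\[
\tau=\max\{0,\ a_1-a,\ s_1-s\}
\]
to reach both the age $a_1$ and the size $s_1$. We call it \emph{treated} if
\begin{equation}\label{treated}
a+\tau+\eps\le a_2\qquad\text{and}\qquad s+\tau+\eps\le s_2.
\end{equation}
Its age and size then lie in $(a_1,a_2)\times(s_1,s_2)$ for $\tau<\lambda<\tau+\eps$. We define the \emph{lifetime} of a cohort by
\[
\ell=\ell(a,s)=\begin{cases}\tau+\eps&\text{if it is treated,}\\ \min\{A-a,S-s\}&\text{otherwise.}\end{cases}
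\]
In both cases $\ell\le\min\{A-a,S-s\}$.

Given arbitrary entry values $\varphi\in L^2(\Gamma;H)$, define a control by
\begin{equation}\label{control}
u_\varphi\big(\gamma+(\tau+r)\ee\big)=\pi_\gamma(\tau+r)\,\big(Ne^{\tau L}\varphi(\gamma)\big)(r),\qquad 0<r<\eps,
\end{equation}
on the treated cohorts, and $u_\varphi=0$ everywhere else. Let $y_\varphi$ be given by \eqref{char} with $u=u_\varphi$. The conditions \eqref{entry} are not imposed at this stage.

\begin{lemma}\label{kill}
The maps $\varphi\mapsto u_\varphi$ and $\varphi\mapsto y_\varphi$ are linear and bounded from $L^2(\Gamma;H)$ to $L^2(0,\infty;K)$, and $mu_\varphi=u_\varphi$. Both functions vanish at $\gamma+\lambda\ee$ if $\varphi(\gamma)=0$ or $\lambda\ge\ell$.
\end{lemma}

\begin{proof}
Since $\tau$ is continuous and $\tau\le T_1<A$, the function $\gamma\mapsto Ne^{\tau L}\varphi(\gamma)$ is measurable. It defines an element of $L^2(\Gamma\times(0,\eps);H)$ of norm at most $M\|N\|\|\varphi\|$. The change of variables in \eqref{control} preserves measure and $\pi_\gamma\le1$, so $u_\varphi$ obeys the same bound. By \eqref{treated}, $mu_\varphi=u_\varphi$. Formula \eqref{char} now gives
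\[
\|y_\varphi(\gamma+\lambda\ee)\|_H\le\big(M+M^2\sqrt\eps\,\|N\|\big)\|\varphi(\gamma)\|_H,
\]
which bounds $y_\varphi$ because $\lambda<A$.

The case $\lambda\ge\ell$ occurs only on treated cohorts. There, with $h=e^{\tau L}\varphi(\gamma)$, the bracket in \eqref{char} equals
\[
e^{(\lambda-\tau-\eps)L}\Big[e^{\eps L}h+\int_0^\eps e^{(\eps-r)L}\mathbf 1_\omega(Nh)(r)\,dr\Big]=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{life}
\begin{enumerate}
\item[(i)] For a newborn cohort, $\ell(0,s)\le\max\{a_1+S_2^*,\,S_1^*-s\}+\eps\le T_1+\eps$.
\item[(ii)] Every cohort satisfies at least one of the inequalities
\[
a+\ell\le T_1+\eps,\qquad \ell\le A-a_2+S_1^*+\eps,\qquad S-s\le S_2^*+\eps.
\]
In particular, $a+\ell\le T_1+\eps$ or $\ell\le T_2+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the first condition in \eqref{treated} fails, then $\ell\le A-a<\tau+\eps+A-a_2$. If the second fails, then $\ell\le S-s<\tau+\eps+S_2^*$. We go through the three possible values of $\tau$, using \eqref{eps}.

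If $\tau=a_1-a$, the first condition holds. Hence $\ell\le\tau+\eps+S_2^*$, that is, $a+\ell\le a_1+S_2^*+\eps$.

If $\tau=s_1-s$, the second condition holds. Hence $\ell\le\tau+\eps+A-a_2\le A-a_2+S_1^*+\eps$. When $a=0$ the first condition holds too, since $\tau\le T_1$, and then $\ell=S_1^*-s+\eps$.

If $\tau=0$, either the second condition holds and $\ell\le A-a_2+\eps$, or it fails and $S-s<S_2^*+\eps$.

This proves (ii). When $a=0$, one of the first two cases applies, which proves (i).
\end{proof}

\subsubsection{The two generations}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\eps$ as in \eqref{eps}, with $T_1+T_2+2\eps<T$. Define successively
\[
\varphi=y_0\ \text{ on }\Gamma_0,\qquad \psi=\B y_\varphi\ \text{ on }\Gamma_1,
\]
each extended by zero to the rest of $\Gamma$, and set
\[
u=u_\varphi+u_\psi,\qquad y=y_\varphi+y_\psi.
\]
By Lemma \ref{kill}, $u$ vanishes outside $Q_1\times(0,\infty)$ and depends linearly and continuously on $y_0$.

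\smallskip
\emph{Step 1: $y$ is the solution associated with $u$.}
Along a newborn cohort, $\lambda$ is the age. By Lemmas \ref{kill} and \ref{life}(i), $y_\psi$ therefore vanishes at all ages greater than $T_1+\eps$. As $T_1+\eps<\hat a$, \eqref{young} gives $\B y_\psi=0$, and so $\B y=\B y_\varphi=\psi$ on $\Gamma_1$. Thus $y$ satisfies \eqref{char} with the entry values $\varphi+\psi$, and these satisfy \eqref{entry}. By Proposition \ref{wp}, $y$ is the solution of \eqref{sys}.

\smallskip
\emph{Step 2: $y(T)=0$.}
The function $y_\varphi$ can be nonzero only at points $(a+t,s+t,t)$ with $(a,s)\in D$ and $t<\ell(a,s)$. If such a point has $t>T_2+\eps$, Lemma \ref{life}(ii) gives
\[
a+t<T_1+\eps<\hat a.
\]
It follows that $y_\varphi=0$ for $t>\max\{T_1,T_2\}+\eps$ and, by \eqref{young}, that $\psi=0$ for $t>T_2+\eps$. Newborn cohorts have lifetime at most $T_1+\eps$, so $y_\psi=0$ for $t>T_1+T_2+2\eps$. Hence $y$, and likewise $u$, vanishes almost everywhere after that time. Since $y$ is continuous in time, $y(T)=0$.
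\end{proof}

\begin{remark}
Proposition \ref{heat} is a necessary input. Indeed, take $a_1=s_1=0$, $a_2=A$, $s_2=S$ and $y_0\equiv h$. Theorem \ref{main} then applies with any $T=\eps\in(0,\min\{A,S\})$. Along almost every initial cohort that lasts beyond the time $\eps$, formula \eqref{char} gives \eqref{NC}.
\end{remark}

\section{Inherited size and degenerate diffusion}

\subsection{The model}

We now replace the birth law in \eqref{sys} by
\begin{equation}\label{local}
y(x,0,s,t)=\int_0^A\beta(a,s)\,y(x,a,s,t)\,da,
\end{equation}
where $\beta\in L^\infty(D)$ vanishes for $a<\hat a$. We also let $H$ be a possibly weighted $L^2$ space on $\Omega$. The operator $L$, with its boundary conditions, may be any generator of a strongly continuous semigroup on $H$ that satisfies the following assumption.
\begin{itemize}
\item[(NC)] For every $\eps>0$ and $h\in H$, equation \eqref{NC} has a solution $v\in L^2(0,\eps;H)$.
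\end{itemize}

\subsection{Main result and comments}

\begin{theorem}\label{second}
Assume {\rm(H1)--(H3)}, {\rm(NC)} and \eqref{geo}. With the birth law \eqref{local}, the conclusion of Theorem \ref{main} holds for every
\[
T>T_*:=A-a_2+a_1+S_1^*+S_2^*.
\]
\end{theorem}

Part II of \cite{S} obtains this time for $\beta=\beta(a)$ and $L=k(x)\partial_x^2+b(x)\partial_x$ on $(0,1)$, with Dirichlet conditions and $k$ vanishing at the endpoints; see also \cite{SEB}. For such operators, (NC) is the subject of the work of Cannarsa, Fragnelli and Rocchetti \cite{CFR}, under conditions on $k$ and $b$. In \cite{S} it is taken from the literature, in the equivalent form of an observability inequality. Here it is a hypothesis.

\subsection{Proof of Theorem \ref{second}}

\begin{proof}
The reduction to $g=1$ preserves the form of \eqref{local}, and the new birth operator $\B$ is bounded and satisfies \eqref{young}. Section 1 used nothing else about $\B$, and only the semigroup bound $M$ and (NC) about $L$. We may therefore take the same control, now with $T_*+2\eps<T$. As before, $y=y_\varphi+y_\psi$ is the solution. Since $\max\{T_1,T_2\}\le T_*$, we have $y_\varphi=0$ for $t>T_*+\eps$.

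It remains to show that $t+\ell(0,s')\le T_*+2\eps$ for almost every $(s',t)$ such that $\psi(0,s',t)\ne0$. By \eqref{local}, such a point has a parent: there is $(a,s)\in D$ with
\[
s'=s+t,\qquad t<\ell(a,s),\qquad a+t\ge\hat a.
\]
The first inequality of Lemma \ref{life}(ii) is thus excluded for $(a,s)$. If the second holds, then $t<A-a_2+S_1^*+\eps$, and Lemma \ref{life}(i) gives
\[
t+\ell(0,s')\le\max\{t+a_1+S_2^*,\ S_1^*-s\}+\eps\le T_*+2\eps.
\]
If the third holds, then $t+\ell(0,s')\le t+S-s'=S-s\le S_2^*+\eps\le T_*+\eps$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{wp}]
Let $Y$ be given by \eqref{char}, with a source $f$ in place of $mu$ and with the entry values $y_0$, $b$, $0$ on $\Gamma_0$, $\Gamma_1$, $\Gamma_2$. Since $\pi_\gamma$ is nonincreasing, Minkowski's inequality yields
\[
\|Y(t)\|_K\le M\Big(\|y_0\|_K+\|b\|_{L^2((0,S)\times(0,t);H)}+\int_0^t\|f(r)\|_K\,dr\Big).
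\]
For continuous and compactly supported data, $Y\in C([0,\infty);K)$ by dominated convergence. The estimate extends this to all data by density.

We have to solve $b=\B Y$. An individual who is older than $\hat a$ at time $t$, and whose cohort starts on $\Gamma_1$, was born before $t-\hat a$. By \eqref{young}, the values of $\B Y$ up to time $t$ thus involve $b$ only up to time $t-\hat a$. So $b=\B Y$ has exactly one solution, found successively on $(0,\hat a)$, $(0,2\hat a)$, and so on. This proves existence, uniqueness and continuous dependence on the data.

For $u=0$ we obtain a strongly continuous semigroup $y(t)=\mathbf U(t)y_0$. It is the population semigroup, which is defined by these same formulas (see \cite{Webb} and \cite[Section 2]{SB}). For $f=mu$, put $z(t)=\int_0^t\mathbf U(t-t')f(t')\,dt'$. Consider the integrand at the point $\gamma+\lambda\ee$, where $\gamma=(a,s,t_\gamma)$ and $t=t_\gamma+\lambda$. If $t'=t_\gamma+r$ with $0<r<\lambda$, its value is
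\[
\pi_\gamma(\lambda)\,\pi_\gamma(r)^{-1}e^{(\lambda-r)L}f(\gamma+r\ee).
\]
If $t'<t_\gamma$, its value is $\pi_\gamma(\lambda)e^{\lambda L}\big(\B\mathbf U(t_\gamma-t')f(t')\big)(s)$ for $\gamma\in\Gamma_1$, and zero for $\gamma\in\Gamma_2$. Integrating in $t'$ shows that $z$ satisfies \eqref{char}--\eqref{entry} with zero initial state. By uniqueness, $y(t)=\mathbf U(t)y_0+z(t)$.
\end{proof}

\section*{Conclusion}

Under the demographic assumptions and the condition $T_1<\min\{a_2,\hat a\}$, a null control is obtained by applying one null control operator of the diffusion to two generations. With random size at birth, it works for $T>T_1+\max\{A-a_2+S_1^*,S_2^*\}$, which includes the range of times in \cite[Theorem I.1]{S}. With inherited size and a diffusion satisfying (NC), it works for $T>A-a_2+a_1+S_1^*+S_2^*$.

\end{document}
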